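# On the Gap of the k-Row Relaxations of a Mixed-Integer Bilinear Covering System

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider $m$ mixed-integer bilinear covering constraints that share their nonnegative, unbounded continuous variables, as the demand constraints of the trim-loss problem do. We relax this system by intersecting the convex hulls of all its subsystems of $k$ rows. For linear objectives with positive coefficients, we determine the worst ratio of the optimal value to the resulting bound as $L=\ln(m/k)\to\infty$. The ratio is $(1+o(1))\sqrt L$ if the integer variables are unbounded, and $(1+o(1))L/\ln L$ if they may have upper bounds. In the first case, allowing $k$ arbitrary nonnegative aggregations of the rows gives the same answer. For the trim-loss objective, with at least $m$ patterns and with the knapsack constraints included in every subsystem, the worst ratio is exactly $m/k$.

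**Keywords** Mixed-integer programming · bilinear covering set · convex hull · multi-row cut · aggregation · randomized rounding

## 1 Introduction

We study convex relaxations of the system

$$\sum_{i=1}^n x_{ij}y_i\ge d_j\quad(j=1,\dots,m),\qquad x\in\mathbb Z_+^{n\times m},\ y\in\mathbb R^n_+, \tag{1}$$

where $d_j>0$. In the trim-loss problem, $x_{ij}$ counts the pieces of type $j$ in pattern $i$, and $y_i$ is the number of rolls cut with that pattern.

A single row of (1) is well understood. Its convex hull was described by Tawarmalani et al. [14], and by Rahman and Mahajan [11] when $x$ has upper bounds. In [12], Rahman and Mahajan derive the facets by disjunctions, compare the rank-one facets with the complete family, and apply both to (1) row by row. They leave the extension to inequalities for the whole formulation as future work. We ask how much such inequalities can improve the bound, and how many rows must be treated together to obtain the improvement.

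Suppose that all valid inequalities of all subsystems of $k$ rows are available, and that a linear objective with positive coefficients is minimized. We show that, as $m/k\to\infty$, the worst ratio of the optimal value to the bound is

$$(1+o(1))\sqrt{\ln(m/k)}\qquad\text{or}\qquad(1+o(1))\frac{\ln(m/k)}{\ln\ln(m/k)},$$

according as upper bounds on $x$ are absent or allowed. The case $k=1$ gives the worst-case strength of the facets in [11,12,14], including the leading constant. The general case shows that a constant factor is guaranteed only when a constant fraction of the rows is convexified at once.

These two results concern (1) without knapsack constraints, and the worst objectives charge both $x$ and $y$. The trim-loss problem itself is treated in Section 6. There we also answer a question of [12]: the rank-one facets give the same trim-loss bound as all single-row facets, even when the knapsack constraints are present.

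The closest earlier results concern linear constraints. For covering integer programs, single-row inequalities give a factor $O(\log m)$ [9]. Bodur et al. [2] introduced the $k$-aggregation closure and showed that single aggregations improve the single-row bound of such programs by a factor of at most two. Dey et al. [6] showed that cuts from individual scenarios of a two-stage covering problem can lose a factor equal to the number of scenarios, and no more. Their type of argument gives the bound $\lceil m/k\rceil$ here, and we know of no better earlier bound for (1). For bilinear problems, Boland et al. [3] determined the order of the McCormick gap of one bilinear function. Single-row cuts are developed in [7], and aggregations of bilinear equations in [5].

Our proofs borrow three standard ideas: expansion of random structures as a source of local solutions (see, e.g., [1]), exponential clocks [4], and randomized rounding with alteration [13]. The step that produces the dependence on $m/k$ in the upper bounds is a sampling argument, Proposition 5.

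We write $N=\{1,\dots,n\}$ and $F=\{1,\dots,m\}$. Throughout, $1\le k\le m$ and $L=\ln(m/k)$. Asymptotic notation refers to $L\to\infty$ and is uniform in all other data. In Sections 4 and 5, $L$ is larger than a suitable absolute constant.

## 2 Definitions and basic terminology

Let $u_{ij}\in\{1,2,\dots\}\cup\{\infty\}$. For $J\subseteq F$, put

$$T_J=\Big\{(x,y)\in\mathbb Z_+^{n\times m}\times\mathbb R_+^n:\ x\le u,\ \sum_{i\in N}x_{ij}y_i\ge d_j\ \ \forall j\in J\Big\}.$$

**Definition 1 ($k$-row relaxation)** The $k$-row relaxation is $P_k=\bigcap_{|J|\le k}\operatorname{conv}(T_J)$.

Thus a point lies in $P_k$ exactly when, for each $J$ with $|J|\le k$, it is the mean of a finitely supported random point of $T_J$.

**Definition 2 (Gap)** For a cost $\Phi(x,y)=\sum_i f_iy_i+\sum_{i,j}c_{ij}x_{ij}$ with positive coefficients, let

$$Z=\inf_{T_F}\Phi,\qquad Z_k=\inf_{P_k}\Phi.$$

We denote by $G(m,k)$ the supremum of $Z/Z_k$ over all $n,d,u,f,c$. We denote by $G_\infty(m,k)$ the same supremum with every $u_{ij}=\infty$.

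Note that $Z_k>0$, since $\sum_i x_{ij}\ge1$ is valid for $P_k$.

**Definition 3 ($k$-aggregation closure, following [2])** For $M\in\mathbb R_+^{k\times m}$, let $T^M$ consist of the points of $T_\emptyset$ that satisfy

$$\sum_{j\in F}M_{rj}\Big(\sum_{i\in N}x_{ij}y_i-d_j\Big)\ge0,\qquad r=1,\dots,k.$$

The $k$-aggregation closure is $P_k^{\rm agg}=\bigcap_M\operatorname{conv}(T^M)$.

Clearly $T_F\subseteq P_k^{\rm agg}\subseteq P_k$.

## 3 Some properties of $T_J$ and $P_k$

**Proposition 1**

*(a) If $(x,y)\in\operatorname{conv}(T_J)$, $(x',y')\ge(x,y)$ and $x'\le u$, then $(x',y')\in\operatorname{conv}(T_J)$. The same holds for $T^M$.*

*(b) The componentwise maximum of a point of $T_J$ and a point of $T_{J'}$ lies in $T_{J\cup J'}$. Its cost is at most the sum of their costs.*

*(c) If $(\bar x,\bar y)\in P_k$, then every $T_J$ contains a point of cost at most $\lceil|J|/k\rceil\,\Phi(\bar x,\bar y)$.*

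*Proof* For (a), it suffices to raise one coordinate. Write $(x,y)$ as a convex combination of points of the set. In each of them, raise that coordinate to its upper bound, or to a sufficiently large integer if it has none. The new points remain in the set, and the target lies on the segment between the old and new combinations.

Part (b) follows from monotonicity of the rows. For (c), partition $J$ into $\lceil|J|/k\rceil$ groups of at most $k$ rows. For each group, some point in the convex decomposition of $(\bar x,\bar y)$ costs at most $\Phi(\bar x,\bar y)$. Now apply (b). □

We also need a lower tail estimate. Its first case is due to Maurer [10].

**Lemma 1** *Let $X=\sum_rX_r$ be a finite sum of independent nonnegative random variables, and let $V>0$. Suppose that either $V\ge\sum_r\mathbb EX_r^2$, or $X_r=\eta_r\xi_r$ with constants $\eta_r\ge0$, Poisson variables $\xi_r$, and $V\ge\sum_r\eta_r^2\,\mathbb E\xi_r$. Then*

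$$\Pr(X\le\mathbb EX-t)\le e^{-t^2/(2V)}\qquad(t>0).$$

*Proof* We have $e^{-v}\le1-v+v^2/2$ for $v\ge0$. In both cases this gives $\ln\mathbb Ee^{-sX}\le-s\,\mathbb EX+s^2V/2$ for $s\ge0$. Apply Markov's inequality with $s=t/V$. □

## 4 When the gap is large: An example

### 4.1 The instance

Each row $j$ will have a demand $s_j$ and a set $B_j$ of about $s_j$ inexpensive indices. Any $k$ of these sets are nearly disjoint, so $k$ rows do not compete for indices. The demands, however, range over about $L$ scales, and a solution of the whole system has to pay at every scale.

Put

$$h=\lceil L\rceil,\qquad s_-=2h^2,\qquad s_+=\Big\lfloor\frac{m}{18h^4k}\Big\rfloor,\qquad n=9hks_+,$$

$$H=\sum_{s=s_-}^{s_+}\frac1s,\qquad l_-=9h^2k,\qquad l_+=\Big\lfloor\frac n{2h^3}\Big\rfloor,\qquad A=h\ln h.$$

Then

$$m\ge2h^3n,\qquad H\le h,\qquad H=L-O(\ln L),\qquad \ln(l_+/l_-)=L-O(\ln L). \tag{2}$$

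Let $g_s(v)=\min\{1,v/s\}$ if $v>s/A$, and $g_s(v)=0$ otherwise. The following proposition is proved in the Appendix.

**Proposition 2** *There are integers $s_j\in[s_-,s_+]$ and sets $B_j\subseteq N$ with $|B_j|\le s_j$, for $j\in F$, having the following properties.*

*(i) For each $J$ with $|J|\le k$, there are pairwise disjoint sets $B_j'\subseteq B_j$, $j\in J$, with $|B_j'|\ge(1-2/h)s_j$.*

*(ii) For each $U\subseteq N$ with $l_-\le|U|\le l_+$,*

$$\psi(U):=\frac1m\sum_{j:\,B_j\cap U=\emptyset}s_j\ \ge\ \frac{(1-3/h)\,n}{H|U|}.$$

*(iii) For each $y\in\mathbb R^n_+$, the numbers $\varphi_j(y)=\min\{1,\sum_{i\in B_j}g_{s_j}(y_i)\}$ satisfy*

$$\frac1m\sum_j\varphi_j(y)\le\frac1h+\frac{(1+1/h)(1+\ln A)}{H}\Big(1+\frac1n\sum_iy_i\Big).$$

For a parameter $\beta>0$, define the instance

$$d_j=s_j,\qquad f_i=\frac1n,\qquad c_{ij}=\begin{cases}\beta/m,&i\in B_j,\\ h,&i\notin B_j.\end{cases} \tag{3}$$

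By integrality, a feasible point of cost less than $h$ has $x_{ij}=0$ whenever $i\notin B_j$. Write $\mu=(1-2/h)^{-1}$.

**Proposition 3** *For the instance (3) and any upper bounds $u$, we have $Z_k\le\mu(1+\beta)$.*

*Proof* Let $\bar y_i=\mu$ for all $i$. Let $\bar x_{ij}=\mu/s_j$ for $i\in B_j$, and $\bar x_{ij}=0$ otherwise. This point has $\bar x\le1$ and cost at most $\mu(1+\beta)$.

Fix $J$ with $|J|\le k$. For each $j\in J$, choose $i$ uniformly from $B_j'$, and set $x_{ij}=1$, $y_i=s_j$. Set all other variables to zero. Since the sets $B_j'$ are disjoint, this defines a random point of $T_J$ whose mean is at most $(\bar x,\bar y)$. Proposition 1(a) gives $(\bar x,\bar y)\in P_k$. □

### 4.2 The case of unbounded integer variables

**Theorem 1** $G_\infty(m,k)\ge\sqrt L-o(1)$.

*Proof* Take $\beta=1$, so that $Z_k\le2\mu$. Since $h>2\sqrt L$, it suffices to consider feasible points of cost less than $h$. By a small perturbation and relabelling, assume $y_1\ge\dots\ge y_n>0$. Row $j$ gives $\sum_ix_{ij}\ge s_j/y_{\min B_j}$. Put $U_l=\{1,\dots,l\}$ and $1/y_0=0$. Then

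$$\frac1m\sum_{i,j}x_{ij}\ \ge\ \sum_{l=1}^n\psi(U_{l-1})\Big(\frac1{y_l}-\frac1{y_{l-1}}\Big). \tag{4}$$

Let $\alpha=(1-3/h)/H$. For $l\le l_+$, put $l'=\max\{l-1,l_-\}$. Since $\psi$ is nonincreasing under inclusion, property (ii) gives

$$\psi(U_{l-1})\ge\psi(U_{l'})\ge\frac{\alpha n}{l'}\ge\alpha n\sum_{r=l'+1}^{l_+}\frac1{r^2}.$$

Substitute this in (4), drop the terms with $l>l_+$, and exchange the sums. We obtain

$$\Phi(x,y)\ge\sum_{r=l_-+1}^{l_+}\Big(\frac{y_r}n+\frac{\alpha n}{r^2y_r}\Big)\ge2\sqrt\alpha\sum_{r=l_-+1}^{l_+}\frac1r.$$

By (2), the last expression is at least $2\sqrt L-O(\ln L/\sqrt L)$. Dividing by $2\mu$ proves the result. □

**Proposition 4** *Theorem 1 remains true when $P_k$ is replaced by $P_k^{\rm agg}$.*

*Proof* Change the instance to $d_j=hs_j$, and $c_{ij}=1/(hm)$ for $i\in B_j$. The lower bound on $Z$ is unaffected. Fix $M$, and consider the polyhedron

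$$\Big\{z\in\mathbb R^m_+:\ \sum_jM_{rj}d_j(z_j-1)=0,\ r=1,\dots,k\Big\}.$$

It contains the all-ones vector, and its recession directions are nonnegative. Hence there is a random vertex $z$ with $\mathbb Ez_j\le1$ for all $j$. The support $J$ of a vertex has at most $k$ elements.

Given $z$, use the construction of Proposition 3 for this $J$, with $x_{ij}=\lceil hz_j\rceil$ in place of $x_{ij}=1$. Then $\sum_ix_{ij}y_i\ge z_jd_j$ for all $j$, so the point lies in $T^M$. Its mean is at most $((h+1)\bar x,\bar y)$, which does not depend on $M$. By Proposition 1(a), this last point belongs to $P_k^{\rm agg}$. Its cost is at most $\mu(2+1/h)$. □

### 4.3 The case of binary variables

**Theorem 2** *$G(m,k)\ge(1-o(1))L/\ln L$, already when every $u_{ij}=1$.*

*Proof* Take $\beta=1/\ln h$, so that $Z_k\le1+o(1)$. It suffices to consider feasible points of cost at most $h/\ln h$. With $t_j=\sum_ix_{ij}$, such a point satisfies $\frac1m\sum_jt_j\le h$.

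Since $x$ is binary, row $j$ implies $\sum_{i:\,x_{ij}=1}\min\{1,y_i/s_j\}\ge1$. Also $\min\{1,v/s\}\le1/A+g_s(v)$. Therefore $1\le t_j/A+\varphi_j(y)$. Averaging over $j$ and using property (iii) gives

$$1-\frac1{\ln h}-\frac1h\le\frac{(1+1/h)(1+\ln A)}H\Big(1+\frac1n\sum_iy_i\Big).$$

As $\ln A=(1+o(1))\ln L$, we get $\Phi(x,y)\ge\frac1n\sum_iy_i\ge(1-o(1))L/\ln L$. □

The examples have $n\le m$. They extend to any larger number of patterns by adding indices $i$ with $c_{ij}=h$ for all $j$.

## 5 Upper bounds on the gap

Fix an arbitrary instance and a point $(\bar x,\bar y)\in P_k$. Scale the objective so that $\Phi(\bar x,\bar y)=1$, and then rescale each $y_i$ so that $f_i=1$. Row $j$ becomes

$$\sum_ia_{ij}x_{ij}y_i\ge1,\qquad a_{ij}>0.$$

Put $C_j=\sum_ic_{ij}\bar x_{ij}>0$, so that $\sum_i\bar y_i+\sum_jC_j=1$. Our task is to construct an inexpensive point of $T_F$. We use the parameters

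$$\epsilon=\frac1{\ln L},\qquad\delta=\frac\epsilon7,\qquad\tau=\frac1{k\delta},\qquad D=12\ln^3L,\qquad q=\frac L{\ln^5L}.$$

For large $L$ we have $q\ge4$ and $L\le q^2\le L^2$.

### 5.1 Light and heavy rows

Define

$$\lambda_{ij}=\min\Big\{\bar x_{ij},\ \ \tau a_{ij}\bar x_{ij},\ \ a_{ij}u_{ij}\bar y_i,\ \ \sqrt{a_{ij}\bar x_{ij}\bar y_i}\Big\},$$

omitting the third term when $u_{ij}=\infty$. Call row $j$ *light* if $\sum_i\lambda_{ij}\ge1-2\epsilon$, and *heavy* otherwise. For the light rows we will pay only for the scales of $y_i$ between $1/m$ and about $1/k$. The heavy rows will contribute a term of lower order.

An *offer* is a pair $p=(i_p,v_p)$ with $i_p\in N$ and $v_p>0$. It represents adding $v_p$ to $y_{i_p}$. Its value to row $j$ is

$$\gamma_j(i,v)=\max\Big\{\min\{1,a_{ij}\kappa v\}:\ \kappa\in\mathbb Z_+,\ \kappa\le u_{ij},\ \ \epsilon c_{ij}\kappa\le C_j\min\{1,a_{ij}\kappa v\}\Big\}. \tag{5}$$

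The maximum is over a finite set containing $\kappa=0$. It lies in $[0,1]$ and is nondecreasing in $v$.

**Proposition 5** *There are finitely many offers $p$ and weights $z_p\ge0$ such that $\sum_pz_pv_p\le1/\delta$ and $\sum_pz_p\gamma_j(p)\ge1$ for every heavy row $j$.*

*Proof* For every $J$ with $|J|\le k$, fix a finitely supported random point $(X^J,Y^J)\in T_J$ with mean $(\bar x,\bar y)$. Let $j\in J$ be heavy, and drop the superscript. The numbers

$$\sigma_i=\frac{a_{ij}X_{ij}Y_i}{\sum_{r}a_{rj}X_{rj}Y_r}$$

sum to one and satisfy $\sigma_i\le\min\{1,a_{ij}X_{ij}Y_i\}$.

When $Y_i\le\tau$, the number $\sigma_i$ is at most each of

$$X_{ij},\qquad\tau a_{ij}X_{ij},\qquad a_{ij}u_{ij}Y_i,\qquad\sqrt{a_{ij}X_{ij}Y_i},$$

where the first bound uses integrality. Taking expectations, with the Cauchy–Schwarz inequality for the last bound, gives $\mathbb E[\sigma_i\mathbf 1_{Y_i\le\tau}]\le\lambda_{ij}$.

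When $Y_i>\tau$, either $\kappa=X_{ij}$ is admissible in (5) and $\sigma_i\le\gamma_j(i,Y_i)$, or it is not and $\sigma_i<\epsilon c_{ij}X_{ij}/C_j$. Terms of the second kind have total expectation at most $\epsilon$. Since $j$ is heavy, it follows that

$$\mathbb E\sum_{i:\,Y^J_i>\tau}\gamma_j(i,Y_i^J)\ge\epsilon. \tag{6}$$

Use the offers $(i,2^b\tau)$ with $i\in N$ and $1\le b\le b^*$, where $2^{b^*}\tau$ exceeds all values of all $Y_i^J$. Suppose that the required weights do not exist. By the minimax theorem, there is a probability distribution $\nu$ on the heavy rows with

$$\sum_j\nu_j\gamma_j(p)\le\delta v_p\qquad\text{for each of these offers }p.$$

Draw $j_1,\dots,j_k$ independently from $\nu$, and put

$$\tilde\gamma=\frac1k\sum_{r=1}^k\gamma_{j_r},\qquad R_i=\max_{1\le b\le b^*}\frac{\tilde\gamma(i,2^b\tau)}{2^b\tau}.$$

The $b$-th quotient has mean at most $\delta$ and variance at most $\delta/(k2^b\tau)=\delta^22^{-b}$. Bounding the largest deviation from the mean by the sum of the absolute deviations gives

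$$\mathbb ER_i\le\delta+\delta\sum_{b\ge1}2^{-b/2}=(2+\sqrt2)\delta.$$

Now fix the sample and let $J=\{j_1,\dots,j_k\}$. By monotonicity, $\tilde\gamma(i,v)\le2R_iv$ for $\tau<v\le2^{b^*}\tau$. Averaging (6) over $j_1,\dots,j_k$ therefore yields $\epsilon\le2\sum_iR_i\bar y_i$. This holds for every sample, with the same $\bar y$. Taking expectations gives $\epsilon\le2(2+\sqrt2)\delta<7\delta=\epsilon$, a contradiction. □

**Proposition 6** *There are nonnegative $\hat x,\hat y,\hat\lambda$ such that $\Phi(\hat x,\hat y)\le(1-2\epsilon)^{-1}$, the set $I=\{i:\hat y_i>0\}$ has at most $m$ elements, and every light row $j$ satisfies $\sum_{i\in I}\hat\lambda_{ij}=1$ and*

$$\hat\lambda_{ij}\le\hat x_{ij},\qquad\hat\lambda_{ij}\le\tau a_{ij}\hat x_{ij},\qquad\hat\lambda_{ij}\le a_{ij}u_{ij}\hat y_i,\qquad\hat\lambda_{ij}^2\le a_{ij}\hat x_{ij}\hat y_i\qquad(i\in I). \tag{7}$$

*Proof* Minimize $\sum_it_i(\bar y_i+\sum_jc_{ij}\bar x_{ij})$ over $t\ge0$, subject to $\sum_it_i\lambda_{ij}\ge1$ for all light rows. The choice $t_i=(1-2\epsilon)^{-1}$ is feasible. Take a basic optimal solution, which has at most $m$ positive entries. Set $\hat x_{ij}=t_i\bar x_{ij}$ and $\hat y_i=t_i\bar y_i$. For light $j$, set $\hat\lambda_{ij}=t_i\lambda_{ij}/\sum_rt_r\lambda_{rj}$, which vanishes outside $I$. The inequalities (7) follow from the homogeneity of the four terms defining $\lambda_{ij}$. □

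We will not need $\hat x\le u$.

### 5.2 A rounding procedure

Let $\Pi$ be a finite family of offers, possibly with repetitions. Give each $p\in\Pi$ a *rate* $\rho_p>0$, and let $\xi_p$ be independent Poisson variables with means $\rho_p$.

A *$D'$-plan* for row $j$ is a subfamily $Q\subseteq\Pi$, together with numbers $0\le\omega_p\le\rho_p$ and integers $0\le\kappa_p\le u_{i_pj}$ for $p\in Q$, such that

$$\sum_{p\in Q}\omega_p\min\{1/D',\ a_{i_pj}\kappa_pv_p\}\ge1+\epsilon.$$

Its *price* is $\sum_{p\in Q}\omega_pc_{i_pj}\kappa_p$.

**Lemma 2** *Suppose that each $j\in F'\subseteq F$ has a $D$-plan of price at most $\pi_j$ and a $q^2D$-plan of price at most $q^2\pi_j$, and that the two plans of each row use disjoint subfamilies. Let $Y\ge0$ be a random vector such that*

$$Y_i\ge\sum_{p\in Q:\ i_p=i}v_p\xi_p$$

*for every $i$ and each of these plans $Q$. Then $T_{F'}$ contains a point of cost at most $\mathbb E\sum_iY_i+2\sum_j\pi_j+2$.*

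*Proof* Set $y=Y$. To execute a $D'$-plan for row $j$, retain each of the $\xi_p$ copies of $p\in Q$ independently with probability $\omega_p/\rho_p$. The retained counts $\xi_p'$ are independent Poisson variables with means $\omega_p$. Let $x_{ij}$ be the largest $\kappa_p$ with $i_p=i$ and $\xi_p'>0$, or zero if there is none. These variables respect the upper bounds, and their expected cost is at most the price.

Choose $0\le\eta_p\le\min\{1/D',a_{i_pj}\kappa_pv_p\}$ with $\sum_p\omega_p\eta_p=1+\epsilon$. Then

$$\sum_ia_{ij}x_{ij}Y_i\ge\sum_{p\in Q}\eta_p\xi_p'.$$

Say that the plan *fails* if the right side is less than one. By Lemma 1 with $V=2/D'$, this has probability at most $\exp(-\epsilon^2D'/4)$. This bound equals $L^{-3}$ for $D'=D$, and is at most $e^{-L}$ for $D'=q^2D$.

Execute the first plan of each row, and replace it by the second if it fails. The two executions are independent because their subfamilies are disjoint. Hence the variables $x_{ij}$ of row $j$ have expected cost at most $(1+q^2L^{-3})\pi_j\le2\pi_j$.

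The set $J$ of rows whose plans both fail has expected size at most $me^{-L}=k$. By Proposition 1(b,c), these rows can be satisfied at an additional cost of at most $1+|J|/k$, whose expectation is at most two. Some outcome costs no more than the expected total. □

**Proposition 7** *Some point of $T_\emptyset$ satisfies all heavy rows and has cost $O(\ln^4L)$.*

*Proof* Take the offers and weights of Proposition 5. For each $p$ with $z_p>0$ and each $D'\in\{D,q^2D\}$, put into $\Pi$ a separate offer $(i_p,v_p/D')$ of rate $(1+\epsilon)D'z_p$.

For a heavy row $j$, choose $0\le z_p'\le z_p$ with $\sum_pz_p'\gamma_j(p)=1$, and let $\kappa_p$ attain the maximum in (5). On the offers created for $D'$, the numbers $\omega_p=(1+\epsilon)D'z_p'$ define a $D'$-plan. By (5), its price is at most $(1+\epsilon)D'C_j/\epsilon$.

Let $Y_i$ be the sum of $v_p\xi_p$ over all members of $\Pi$ with index $i$. Then $\mathbb E\sum_iY_i\le2(1+\epsilon)/\delta$. Lemma 2 gives a point of cost $O(D/\epsilon)=O(\ln^4L)$. □

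### 5.3 The case of unbounded integer variables

**Theorem 3** $G_\infty(m,k)\le(1+o(1))\sqrt L$.

*Proof* By Propositions 1(b) and 7, it suffices to satisfy the light rows at this cost. Take the data of Proposition 6. Let $\zeta_i$, $i\in I$, be independent exponential variables of mean one, and put

$$\theta=\sqrt{\ln(m\tau/\epsilon)}=(1+o(1))\sqrt L,\qquad Y_i=\min\Big\{\frac{\hat y_i}{\zeta_i},\frac\tau\epsilon\Big\}.$$

Set $y_i=Y_i/\theta$ for $i\in I$, and $y_i=0$ otherwise. Since $\Pr(Y_i>v)\le\hat y_i/v$ and $|I|\le m$,

$$\mathbb E\sum_iy_i\le\frac1\theta\sum_{i\in I}\Big(\frac1m+\int_{1/m}^{\tau/\epsilon}\frac{\hat y_i}v\,dv\Big)\le\frac1\theta+\theta\sum_i\hat y_i.$$

Each light row $j$ selects the index $i$ that minimizes $\zeta_i/\hat\lambda_{ij}$ among those with $\hat\lambda_{ij}>0$. For this index it sets

$$x_{ij}=\Big\lceil\frac\theta{a_{ij}Y_i}\Big\rceil\le1+\frac{\theta\zeta_i}{a_{ij}\hat y_i}+\frac{\theta\epsilon}{a_{ij}\tau},$$

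which satisfies the row. All other entries of $x$ are zero.

Given $\zeta_i=s$, index $i$ is selected with probability $\exp(-s(1-\hat\lambda_{ij})/\hat\lambda_{ij})$. Integration gives

$$\Pr(i\text{ is selected})=\hat\lambda_{ij},\qquad\mathbb E[\zeta_i\mathbf 1_{i\text{ is selected}}]=\hat\lambda_{ij}^2.$$

By (7), $\mathbb Ex_{ij}\le(1+\theta+\theta\epsilon)\hat x_{ij}$. The expected cost is therefore at most

$$\frac1\theta+\frac{1+\theta+\theta\epsilon}{1-2\epsilon}=(1+o(1))\sqrt L.\qquad\square$$

### 5.4 The case of arbitrary upper bounds

The preceding proof lowers $y$ and compensates by raising $x$, which upper bounds may forbid. We now compensate by using more indices in each row.

**Theorem 4** $G(m,k)\le(1+o(1))L/\ln L$.

*Proof* Again, only the light rows remain. Put $v_b=\tau q^{-b}$ for integers $b\ge0$. Let $\Pi$ consist of the offers $(i,v_b)$, $i\in I$, with rates $(1+\epsilon)\hat y_i/v_b$. We retain only the finitely many values of $b$ used below.

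Fix a light row $j$ and an index $i$ with $\hat\lambda_{ij}>0$. Omitting the subscripts $i$ and $j$, define

$$\kappa=\Big\lceil\frac{\hat\lambda}{a\hat y}\Big\rceil,\qquad v^*=\min\Big\{\tau,\frac1{a\kappa}\Big\}.$$

By (7), $\kappa\le u$ and $\hat\lambda\kappa\le\hat\lambda+\hat\lambda^2/(a\hat y)\le2\hat x$. Consequently,

$$\frac{\hat\lambda}{av^*}=\max\Big\{\frac{\hat\lambda}{a\tau},\ \hat\lambda\kappa\Big\}\le2\hat x. \tag{8}$$

Choose $b$ with $v^*/(qD)<v_b\le v^*/D$. The first plan of row $j$ uses the offer $(i,v_b)$, and the second uses $(i,v_{b+2})$. Both use the integer $\kappa$ and the weight $\omega=(1+\epsilon)\hat\lambda/(a\kappa v)$, where $v$ is $v_b$ or $v_{b+2}$, respectively.

The weight is at most the rate because $a\kappa\hat y\ge\hat\lambda$. We also have $a\kappa v_b\le1/D$ and $a\kappa v_{b+2}\le1/(q^2D)$. Since $\sum_i\hat\lambda_{ij}=1$, we obtain a $D$-plan and a $q^2D$-plan on disjoint subfamilies. By (8), their prices are at most $\pi_j$ and $q^2\pi_j$, where $\pi_j=4qD\sum_ic_{ij}\hat x_{ij}$. In particular,

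$$\sum_j\pi_j=O(qD)=O(L/\ln^2L).$$

Each plan uses at most one offer per index, so $Y_i=\max_bv_b\xi_{(i,v_b)}$ for $i\in I$, and $Y_i=0$ otherwise, is admissible in Lemma 2. Each variable $v_b\xi_{(i,v_b)}$ has mean $\mu_i=(1+\epsilon)\hat y_i$ and variance $\mu_iv_b$.

At most $1+\ln(m\tau)/\ln q$ values of $b$ have $v_b>1/m$. For these we bound the maximum by the sum. Over the remaining values, the expected maximum is at most

$$\mu_i+\sum_{b:\,v_b\le1/m}\sqrt{\mu_iv_b}\le\mu_i+2\sqrt{\mu_i/m},$$

because $q\ge4$. Since $|I|\le m$, we have $\sum_{i\in I}\sqrt{\mu_i/m}\le(\sum_i\mu_i)^{1/2}=O(1)$. Thus

$$\mathbb E\sum_iY_i\le\frac{1+\epsilon}{1-2\epsilon}\cdot\frac{\ln(m\tau)}{\ln q}+O(1)=(1+o(1))\frac L{\ln L}.$$

Lemma 2 completes the proof. □

**Corollary 1** *As $L=\ln(m/k)\to\infty$,*

$$G_\infty(m,k)=(1+o(1))\sqrt L,\qquad G(m,k)=(1+o(1))\frac L{\ln L}.$$

*The first formula also holds for the $k$-aggregation closure. Along any sequence of pairs $(m,k)$, each of these gaps is bounded if and only if $m/k$ is bounded.*

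*Proof* Combine Theorems 1–4, Propositions 1(c) and 4, and the inclusion $P_k^{\rm agg}\subseteq P_k$. □

## 6 Row relaxations and the cutting stock problem

We return to the original scaling of (1). The objective is now $\sum_iy_i$, with $y$ continuous. Rolls have width $W$, pieces have widths $0<w_j\le W$, and the patterns must satisfy

$$\sum_jw_jx_{ij}\le W\quad(i\in N),\qquad x_{ij}\le\lfloor W/w_j\rfloor\quad(i\in N,\ j\in F). \tag{9}$$

Without upper bounds, the convex hull of row $j$ is described [14] by nonnegativity and

$$\sum_{i\in N}\frac{x_{ij}+r_i(r_i-1)y_i/d_j}{2r_i-1}\ge1,\qquad r_1,\dots,r_n\in\{1,2,\dots\}. \tag{10}$$

The rank-one facets of [12] are those with $r_1=\dots=r_n$. Proposition 9 of [12] shows that they give the same bound as all of (10) when (9) is absent. Whether this persists under (9) is left open there.

**Proposition 8** *The infimum of $\sum_iy_i$ subject to nonnegativity, (9) and the rank-one facets equals the infimum subject to nonnegativity, (9) and all of (10).*

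*Proof* Take a feasible point of the first problem. Replace every $x_{ij}$ by $\frac1n\sum_{i'}x_{i'j}$, and every $y_i$ by $\frac1n\sum_{i'}y_{i'}$. This preserves (9) and the objective value. Each summand of (10) is now $1/n$ times the left side of a rank-one inequality at the original point, so it is at least $1/n$. Hence all of (10) holds. The reverse comparison is immediate. □

One can also convexify the knapsack constraints together with each group of demand rows. Even then the loss can be much larger than in Corollary 1.

**Proposition 9** *Include (9) in the definition of every $T_J$. Over cutting stock instances with $n\ge m$, the largest value of $Z/Z_k$ for the objective $\sum_iy_i$ is exactly $m/k$.*

*Proof* Let a point of $P_k$ have value $z$. For each $k$-element set $J$, some point of $T_J$ meets the demands in $J$ with at most $z$ rolls. Pool the patterns of these $\binom mk$ solutions, and divide their multiplicities by $\binom{m-1}{k-1}$. This meets all demands with at most $(m/k)z$ rolls. A basic optimal solution of the linear program over the pooled patterns uses at most $m\le n$ of them. Thus $Z\le(m/k)Z_k$.

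For equality, take $n=m$, $w_j=W$ and $d_j=1$. Each pattern holds at most one piece, so $Z=m$. Given $J$ with $|J|=k$, let $x$ be a uniformly random permutation matrix, and put $y_i=\sum_{j\in J}x_{ij}$. This point lies in $T_J$. Its mean has $x_{ij}=1/m$ and $y_i=k/m$, independently of $J$. Hence $Z_k\le k$. □

## 7 Concluding Remarks

For positive linear objectives over (1), inequalities involving several rows can improve the single-row bound by a factor asymptotic to $\sqrt{\ln m}$, and by no more. When upper bounds on the integer variables are allowed, the factor is asymptotic to $\ln m/\ln\ln m$. Convexifying $m^{o(1)}$ rows at a time does not change either leading term.

The error terms in our proofs decay slowly, so the results do not predict the gaps of small instances. We have also not determined the strength of the $k$-aggregation closure when the integer variables are bounded.

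## Appendix: Additional Proofs

*Proof of Proposition 2* Choose the rows independently. For row $j$, draw $s_j$ with $\Pr(s_j=s)=1/(Hs)$ for $s_-\le s\le s_+$. Let $B_j$ be the set of values of $s_j$ independent uniform draws from $N$. We show that each property fails with probability $o(1)$.

(i) Condition on the numbers $s_j$. Fix $J$ with $1\le t=|J|\le k$, and put $\Delta=\sum_{j\in J}s_j$. Expose the $\Delta$ draws in order. Each repeats an earlier value with conditional probability at most $\Delta/n$.

If $|\bigcup_{j\in J}B_j|<(1-1/h)\Delta$, there are at least $b=\lceil\Delta/h\rceil\ge2ht$ repetitions. Since $\Delta\le ts_+$ and $e^2<9$, this has probability at most

$$\binom\Delta b\Big(\frac\Delta n\Big)^b\le\Big(\frac{eh\Delta}n\Big)^b\le\Big(\frac t{ek}\Big)^b\le\Big(\frac tk\Big)^te^{-2ht}.$$

There are at most $(em/t)^t$ sets of size $t$, and $m/k\le e^h$. The total failure probability is therefore at most $\sum_{t\ge1}e^{(1-h)t}=o(1)$.

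Outside this event, every family of at most $k$ rows satisfies Hall's condition with $\lfloor(1-1/h)s_j\rfloor$ representatives required from $B_j$. This number is at least $(1-2/h)s_j$, which proves (i).

(ii) Fix $U$ and put $p=|U|/n$. Then $ps_-\le1/h$ and $ps_+\ge h$. The independent variables $X_j=s_j\mathbf 1_{B_j\cap U=\emptyset}$ satisfy

$$\mathbb EX_j=\frac{(1-p)^{s_-}-(1-p)^{s_++1}}{Hp}\ge\frac{1-2/h}{Hp},\qquad\mathbb EX_j^2\le\frac1H\sum_{s\ge1}s(1-p)^s\le\frac1{Hp^2}.$$

Apply Lemma 1 with deviation $m/(hHp)$. By (2), the probability of failure for $U$ is at most $\exp(-m/(2h^2H))\le e^{-n}$. There are at most $2^n$ choices of $U$.

(iii) For every $v>0$,

$$\sum_{s\ge1}g_s(v)\le\int_0^{Av}\min\{1,v/s\}\,ds=v(1+\ln A).$$

Since $\Pr(i\in B_j\mid s_j=s)\le s/n$, every fixed $y$ satisfies

$$\mathbb E\varphi_j(y)\le\frac{1+\ln A}{Hn}\sum_iy_i.$$

The variables $\varphi_j(y)$ are independent and lie in $[0,1]$. By Hoeffding's inequality [8], their average exceeds its expectation by more than $1/h$ with probability at most $\exp(-2m/h^2)\le e^{-4hn}$.

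Let $\Omega=\{(1+1/h)^b:b=0,\dots,2h^2\}$. A union bound shows that, with probability $1-o(1)$, this deviation occurs for no $y\in\Omega^n$. The largest element of $\Omega$ is at least $4^h\ge s_+$.

For arbitrary $y\ge0$, let $y_i'$ be the least element of $\Omega$ that is at least $\min\{y_i,s_+\}$. Then $\varphi_j(y)\le\varphi_j(y')$ and $y_i'\le(1+1/h)(1+y_i)$. This gives (iii). □
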